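# Which Re-training Rules Can Use a Positive Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning from positive and unlabeled (PU) data labels a new batch with the current classifier and then re-trains. A positive margin, that is, an empty band on the positive side of the true boundary, has been proposed as the reason this helps. We ask whether the band attracts a classifier that is fully re-fitted in each round. For the homogeneous hard-margin SVM on the high-dimensional truncated Gaussian, it does not. For every margin and every ratio of batch size to dimension, the correlation with the target decays geometrically.

For a broad class of convex losses, we then determine the exact large-batch dynamics. Up to a change of speed, the loss and its regularization enter through one number $\beta\ge1$, which equals $1$ only for the hard margin. Homogeneous re-training can use a positive margin if $\beta>\beta^*\approx3.638$ and cannot if $\beta<\beta^*$. With an intercept, the target is attracting exactly when the margin is soft and the labeling threshold is the midpoint of the band.

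## 1. Introduction

In PU learning, a learner sees a few positive instances and many unlabeled ones. Multi-stage methods fit a rough classifier and then repeatedly re-train it on its own predictions. Gong et al. (2018) observed that this cannot be expected to help on Gaussian data. They proposed the positive margin as the missing assumption, modeled by a Gaussian with the band $0<\langle\mathbf w^*,\mathbf x\rangle<\tau$ removed.

Their analysis concerns one gradient step per round. Their motivating example re-fits the classifier completely, and their experiments do so with a linear SVM. A complete re-fit can reproduce its training labels almost perfectly, so it is unclear why it should move toward the target. This suggests our question: **which re-training rules are attracted by a positive margin, and how large must the margin be?**

The closest theory comes from self-training.

- Oymak and Gulcu (2020) analyze the averaging estimator on fresh batches, and population-level fits for mixtures. They find class separation and regularization beneficial, and suggest Gaussian min-max methods for other learners.
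- Frei et al. (2022) prove that gradient-based self-training improves weak classifiers in mixture models.
- Takahashi (2022) treats complete convex re-fits on Gaussian mixtures by the non-rigorous replica method. This includes a continuous-time limit for soft labels.
- Wu, Yang, and Sun (2026) prove signal forgetting in iterated linear regression, and Cui and Lu (2026) study iterated risk minimization on shared data.

To our knowledge, none of these works decides whether a gap attracts an SVM re-trained on hard labels. The gap itself can be found efficiently without labels (Cao and Vempala 2023), so the failures below are due to the rule.

Our contributions are as follows.

- On the truncated Gaussian, homogeneous hard-margin re-training loses correlation in every round, for all margins and all batch ratios (Theorem 1).
- We prove an exact large-batch law for convex rules. It covers the hinge, squared hinge and logistic losses, any labeling threshold, and a general distribution along $\mathbf w^*$ (Theorem 2).
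- We use this law to classify the rules that can exploit a positive margin (Theorem 3).

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, Section 5 evaluates examples, and Section 6 concludes. All proofs are in the appendix.

## 2. Background and Notation

Let $\mathbf w^*\in\mathbb R^d$ be a unit vector. An instance is
$$\mathbf x=\xi\mathbf w^*+\mathbf x_\perp,\qquad \xi\sim Q,\quad \mathbf x_\perp\sim\mathcal N(0,I-\mathbf w^*\mathbf w^{*\top}),$$
where the two parts are independent. Its true label is $\operatorname{sign}\xi$. We assume that $Q$ is not a point mass and has finite moments of all orders. The *truncated Gaussian* $Q_\tau$ is $\mathcal N(0,1)$ conditioned on $\xi\notin(0,\tau)$.

The *overlap* of a unit vector $\mathbf w$ is $\rho=\langle\mathbf w,\mathbf w^*\rangle$, and we put $\sigma=\sqrt{1-\rho^2}$. At overlap $0$, predictions are independent of the true label. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The variables $g,G$ are standard normal, independent of each other and of $\xi$.

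A *rule* is a pair $(\ell,\zeta)$ of a loss and a budget, of one of two kinds.

- The *hard rule* has $\ell(x)=(1-x)_+$ and $\zeta=0$.
- A *soft rule* has $\zeta>0$ and a convex nonincreasing $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)>0$ and $\ell=O(\Lambda)$. Here $\Lambda(x)=1+x^2$ for $x\le0$, and $\Lambda(x)=e^{-x}$ for $x\ge0$.

## 3. Margin Based Re-training

**Algorithm 1.** The inputs are a rule, a threshold $\eta$, a batch ratio $\alpha$ and a unit vector $\mathbf w^{(0)}$. For $t=1,2,\dots$:

1. Draw $m=\lceil\alpha d\rceil$ fresh unlabeled instances.
2. Set $y_i=\operatorname{sign}(\langle\mathbf w^{(t-1)},\mathbf x_i\rangle-\eta)$.
3. Solve
$$\min\|\mathbf w\|\quad\text{subject to}\quad\frac1m\sum_i\ell\big(y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\big)\le\frac\zeta\alpha.\tag{1}$$
4. Set $\mathbf w^{(t)}=\mathbf w/\|\mathbf w\|$, keeping the old vector if $\mathbf w=0$.

The *homogeneous* version has $\eta=b=0$. In the *affine* version, $\eta$ is any fixed number and $b$ is optimized. The shrinkage operator of Gong et al. labels at $\eta=\tau$. As in their Algorithm 1, the positive sample only supplies $\mathbf w^{(0)}$, which we allow to be arbitrary.

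The hard rule gives the maximum-margin classifier. Soft rules allow a total loss of about $\zeta d$, and are the constrained forms of soft-margin SVMs and ridge-regularized logistic regression.

The intuition is as follows. Each re-fit turns the classifier through an angle of order $1/\alpha$, mostly in uninformative directions. This costs overlap of order $\alpha^{-2}$. Unequal data density on the two sides of the current boundary produces a systematic pull, which is also of order $\alpha^{-2}$. A larger batch slows both effects equally, so the outcome depends on their exact constants.

## 4. Theoretical Results

We use the following form of the Gaussian min-max theorem (Gordon 1988; Thrampoulidis, Oymak, and Hassibi 2015).

**Lemma 1.** *Let $\mathbf h,\mathbf v$ range over compact convex sets, and let $\Psi(\mathbf h,\mathbf v)$ be continuous and convex-concave. Let the matrix $\mathbf G$ and the vectors $\mathbf g,\mathbf g'$ have independent standard normal entries. Put*
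$$A=\min_{\mathbf h}\max_{\mathbf v}\{\mathbf v^\top\mathbf G\mathbf h+\Psi\},\qquad A'=\min_{\mathbf h}\max_{\mathbf v}\{\|\mathbf h\|\mathbf g^\top\mathbf v+\|\mathbf v\|\mathbf g'^\top\mathbf h+\Psi\}.$$
*Then $\mathbb P(A<c)\le2\mathbb P(A'\le c)$ and $\mathbb P(A>c)\le2\mathbb P(A'\ge c)$ for every $c$.*

Let $|\rho|<1$, allowing also $\rho=\pm1$ when $Q=Q_\tau$. Define
$$\mathbf u=(\xi,g),\quad s=\rho\xi+\sigma g,\quad y=\operatorname{sign}(s-\eta),\quad Y=y(\mathbf a\cdot\mathbf u+b)+rG.$$
Consider the following problem over $\mathbf a\in\mathbb R^2$, $b$, $r\ge0$ and $\Delta\in L^2$:
$$R^2=\min\ \|\mathbf a\|^2+r^2\quad\text{subject to}\quad\alpha\mathbb E\ell(Y+\Delta)\le\zeta,\quad\alpha\mathbb E\Delta^2\le r^2.\tag{2}$$
We have $R>0$ whenever $\alpha\ell(0)\min_\pm\mathbb P(y=\pm1)>\zeta$. This always holds for the hard rule, and holds for soft rules when $\alpha$ is large.

**Lemma 2.** *Suppose $R>0$. The optimal $(\mathbf a,r)$ is unique. If the overlap entering a round tends to $\rho$ as $d\to\infty$, then the overlap leaving it tends in probability to $\Gamma_\alpha(\rho):=a_1/R$.*

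Thus the limiting overlaps obey $\rho_{t+1}=\Gamma_\alpha(\rho_t)$. Reductions of this kind are known for classification (Montanari et al. 2019; Deng, Kammoun, and Thrampoulidis 2022) and for iterative algorithms (Chandrasekher, Pananjady, and Thrampoulidis 2023). The constraint on $\Delta$ corresponds to the Wasserstein ball of Montanari and Zhou (2022). The new work lies in analyzing $\Gamma_\alpha$.

**Theorem 1.** *There is a universal $c_0>0$ such that, for the homogeneous hard rule on $Q_\tau$ and all $\tau>0$, $\alpha>0$, $|\rho|\le1$,*
$$|\Gamma_\alpha(\rho)|\le\Big(1-\frac{c_0}{(1+\alpha)^2}\Big)|\rho|.$$
*Consequently, for every initialization and every $\varepsilon>0$,*
$$\lim_{d\to\infty}\ \sup_{t\ge0}\ \mathbb P\Big(|\langle\mathbf w^{(t)},\mathbf w^*\rangle|>\big(1-c_0(1+\alpha)^{-2}\big)^t+\varepsilon\Big)=0.$$

So no positive margin is large enough. Even from $\mathbf w^*$ itself, $O((1+\alpha)^2\log(1/\varepsilon))$ rounds reduce the overlap to $\varepsilon$.

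To compare rules, we introduce a problem that does not involve the data distribution. Write $\langle\Psi\rangle=\int_0^\infty\mathbb E\Psi(x,G)\,dx$. Call a pair $(r,\Delta(x,G))$ with $r\ge0$ *$J$-feasible* if
$$\langle\ell(x+rG+\Delta)\rangle\le\zeta J,\qquad\langle\Delta^2\rangle\le r^2J.\tag{3}$$
Let $J_*$ be the infimum of the $J>0$ for which such a pair exists.

**Lemma 3.** *We have $0<J_*<\infty$. Exactly one $J_*$-feasible pair has the form $\Delta=\delta(x+rG)$ with $\delta$ continuous, and it has $r>0$. For this pair define*
$$\beta=\frac{2\langle x\Delta\rangle}{\langle\Delta^2\rangle},\qquad\kappa=\frac{r^2}{8J_*^2}.$$
*Then $\beta=1$ for the hard rule, and $\beta>1$ for every soft rule.*

Let $p(\rho)$ be the density of $s$ at $\eta$. The spread of the data along the current boundary is measured by
$$W(\rho)=\frac{\mathbb E[\xi^2\mid s=0]}{1-\rho^2}\ \ \text{(homogeneous)},\qquad W(\rho)=\frac{\operatorname{Var}(\xi\mid s=\eta)}{1-\rho^2}\ \ \text{(affine)}.$$
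Standard Gaussian data have $W=1$.

**Theorem 2.** *For every rule, every $Q$ and either version, as $\alpha\to\infty$,*
$$\alpha^2\big(\Gamma_\alpha(\rho)-\rho\big)\longrightarrow D(\rho):=\frac{\kappa\rho}{p(\rho)^2}\Big(\beta-1-\frac{\beta}{W(\rho)}\Big),\tag{4}$$
*uniformly on compact subsets of $(-1,1)$.*

For $\rho>0$, the drift is positive exactly when $1/\beta+1/W<1$. The first term depends only on the rule, and the second only on the data and the current boundary. Among our rules, maximizing the margin gives the weakest pull toward a gap, relative to the noise it adds.

We now return to $Q_\tau$. Fix $\rho_0\in(0,1)$ and write $\sigma_0=\sqrt{1-\rho_0^2}$. Say that the iteration *ends at* $\bar\rho$ if $\lim_{\alpha\to\infty}\limsup_{t\to\infty}|\rho_t-\bar\rho|=0$. Put
$$\psi(u)=\frac{u\varphi(u)}{3/2-\Phi(u)},\qquad\beta^*=1+\frac1{\max_{u>0}\psi(u)}\approx3.638.$$

**Theorem 3.** *Let $Q=Q_\tau$.*

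*(a) Homogeneous version. If $\beta<\beta^*$, the iteration ends at $0$ for all $\tau$ and $\rho_0$. If $\beta>\beta^*$, the equation $(\beta-1)\psi(u)=1$ has two positive roots $u_-<u_+$, and:*

- *if $\tau<u_+$ and $\sigma_0<\tau/u_-$, the iteration ends at $\sqrt{1-\tau^2/u_+^2}$;*
- *if $\tau\ge u_+$ or $\sigma_0>\tau/u_-$, it ends at $0$.*

*(b) Affine version. The iteration ends at $1$ for all $\rho_0$ sufficiently close to $1$ if and only if the rule is soft and $\eta=\tau/2$. With the hard rule, it ends at $0$ for all $\eta$, $\tau$ and $\rho_0$.*

In the successful case of (a), the sine of the final angle is $\tau/u_+$. A larger margin therefore widens the basin of attraction but makes the final direction less accurate. Part (b) shows that complete re-fitting with the threshold $\eta=\tau$ fails for every fixed rule. Halving the threshold repairs it locally for every soft rule.

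## 5. Worked Examples

We report no experiments. The decimals below are evaluations of explicit formulas, and no proof depends on them.

Take $\ell(x)=(1-x)_+^2$, where $\zeta=0$ gives the hard rule. By the triangle inequality, (3) is feasible at a given $r$ exactly when
$$\tfrac13\mathbb E(1-rG)_+^3\le(r+\sqrt\zeta)^2J.$$
At the optimum, $\Delta=\frac r{r+\sqrt\zeta}(1-x-rG)_+$. Put $k=1/r$ and $I_j(k)=\mathbb E(k-G)_+^j$. Minimizing $J$ and using $I_3=kI_2+2I_1$ gives
$$\frac{I_2(k)}{I_1(k)}-\frac1k=3\sqrt\zeta,\qquad\beta=1+k\sqrt\zeta.$$
The left side of the first equation increases in $k$, because $I_2$ is log-concave and $I_2'=2I_1$. Hence $\beta$ increases from $1$ to $\infty$ with $\zeta$, and every case of Theorem 3 occurs.

- The critical index $\beta^*$ corresponds to a total squared slack of about $0.88d$.
- For $\beta=10$ we get $u_-\approx0.26$ and $u_+\approx2.37$, so the final sine is about $0.42\tau$.
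- For the hard rule, $k\approx0.639$ and $\kappa\approx0.197$. On Gaussian data this gives a disagreement of about $0.50/\alpha$ between successive classifiers, matching the classical value of Opper et al. (1990).

## 6. Conclusion

Whether a positive margin helps complete re-training depends on the rule. It never helps the homogeneous hard-margin SVM. For large batches, the index $\beta$ and the labeling threshold determine what it can do for other convex rules.

Our results take $d\to\infty$ first and use fresh batches. Theorems 2 and 3 then take $\alpha\to\infty$ with $\zeta$ fixed. They do not cover budgets proportional to $m$, reuse of the same pool or positive sample in each round, or the single gradient step analyzed by Gong et al. Extending the analysis to reused data is a natural next problem.

## References

- Cao, X., and Vempala, S. 2023. Contrastive moments: Unsupervised halfspace learning in polynomial time. arXiv:2311.01435.
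- Chandrasekher, K. A.; Pananjady, A.; and Thrampoulidis, C. 2023. Sharp global convergence guarantees for iterative nonconvex optimization with random data. *Annals of Statistics* 51.
- Cui, H., and Lu, Y. M. 2026. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- Deng, Z.; Kammoun, A.; and Thrampoulidis, C. 2022. A model of double descent for high-dimensional binary linear classification. *Information and Inference* 11.
- Frei, S.; Zou, D.; Chen, Z.; and Gu, Q. 2022. Self-training converts weak learners to strong learners in mixture models. *AISTATS*.
- Gong, T.; Wang, G.; Ye, J.; Xu, Z.; and Lin, M. 2018. Margin based PU learning. *AAAI*.
- Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Montanari, A.; Ruan, F.; Sohn, Y.; and Yan, J. 2019. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
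- Montanari, A., and Zhou, K. 2022. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv preprint.
- Opper, M.; Kinzel, W.; Kleinz, J.; and Nehl, R. 1990. On the ability of the optimal perceptron to generalise. *Journal of Physics A* 23.
- Oymak, S., and Gulcu, T. C. 2020. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
- Takahashi, T. 2022. The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.
- Thrampoulidis, C.; Oymak, S.; and Hassibi, B. 2015. Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- Wu, M.; Yang, A. Y.; and Sun, Q. 2026. Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.

## Appendix

The letter $K$ denotes a finite constant that may change from line to line. "W.h.p." means with probability tending to $1$ as $d\to\infty$.

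### A. Proof of Lemma 2

**The limit problem.** Let $\mathcal C=\{U\in L^2:\alpha\mathbb E\ell(U)\le\zeta\}$, a nonempty closed convex set. Feasibility in (2) means
$$F(\mathbf a,b,r):=\sqrt\alpha\,\operatorname{dist}(Y,\mathcal C)-r\le0,$$
and $F$ is convex and continuous.

There is a point with $F<0$. Choose $L$ with $\alpha\ell(L)\le\zeta$, and take $Y=T|s-\eta|+G$. Then $\operatorname{dist}(Y,\mathcal C)\le\|(L-Y)_+\|_2\to0$ as $T\to\infty$, while $r=1$.

Both labels have positive probability and $\ell(-\infty)=\infty$. So feasibility bounds $b$ whenever $(\mathbf a,r)$ is bounded. Hence an optimum exists, and its $(\mathbf a,r)$ is unique by strict convexity.

Let $\mathcal C_m\subset\mathbb R^m$ be the set of margin vectors allowed in (1). By Jensen's inequality, the projection of $Y$ on $\mathcal C$ is a function of $Y$. Therefore $\operatorname{dist}(Y,\mathcal C)$ is the 2-Wasserstein distance from the law of $Y$ to the set of laws with $\alpha\int\ell\le\zeta$. The same is true of $m^{-1/2}\operatorname{dist}(\cdot,\mathcal C_m)$ and empirical laws.

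**Comparison.** Write $\mathbf w=(\mathbf a,\mathbf h)$, where $\mathbf a$ gives the coordinates in a plane containing $\mathbf w^*$ and the current classifier. The margin vector is $\mathbf e+\mathbf G\mathbf h$. Here $e_i=y_i(\mathbf a\cdot\mathbf u_i+b)$, and $\mathbf G$ is standard Gaussian and independent of $\mathbf e$. Set
$$L_d(\mathbf a,b,r)=d^{-1/2}\min_{\|\mathbf h\|\le r}\operatorname{dist}(\mathbf e+\mathbf G\mathbf h,\mathcal C_m).$$
For a compact convex set $\mathcal K$,
$$\operatorname{dist}(\mathbf z,\mathcal K)=\max_{\|\mathbf v\|\le1}\big(\mathbf v\cdot\mathbf z-\max_{U\in\mathcal K}\mathbf v\cdot U\big).$$
Apply Lemma 1, conditionally on $\mathbf e$, with $\mathcal K$ equal to $\mathcal C_m$ intersected with a ball. Then let the radius grow; in each realization, both min-max values are eventually constant. The auxiliary value is the positive part of
$$d^{-1/2}\min_{0\le r'\le r}\big\{\operatorname{dist}(\mathbf e+r'\mathbf g,\mathcal C_m)-r'\|\mathbf g'\|\big\}.$$
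This expression converges in probability to $\bar F=\min_{0\le r'\le r}F(\mathbf a,b,r')$. Here we use the law of large numbers, $\mathbb P(s=\eta)=0$, and Lipschitz continuity in $r'$. Lemma 1 now gives two conclusions:

- If $\bar F<0$, then $L_d=0$ w.h.p. (let $c\downarrow0$ in its second inequality).
- If $\bar F>0$, then $L_d\ge\bar F/2$ w.h.p.

**Localization.** Points with $F<0$ approach the optimum, so the solution of (1) has $\|\mathbf w\|^2\le R^2+\varepsilon^2$ w.h.p. The data matrix has norm $O(\sqrt d)$ w.h.p., and each label has frequency bounded below. So $|b|\le K$ and $L_d$ is $K$-Lipschitz w.h.p.

The set $\{\bar F\le0\}$ is convex and has the same optimal $(\mathbf a,r)$ as (2). Thus $\bar F>0$ on the compact set where $|b|\le K$, $\|(\mathbf a,r)\|^2\le R^2+\varepsilon^2$, and $(\mathbf a,r)$ is at least $2\varepsilon$ from the optimum. A finite net shows that $L_d>0$ on this whole set w.h.p. The solution of (1) has $L_d(\mathbf a,b,\|\mathbf h\|)=0$, so its $(\mathbf a,\|\mathbf h\|)$ lies within $2\varepsilon$ of the optimum. ∎

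**Optimality conditions.** From now on, $Y+\Delta$ is the projection of $Y$ on $\mathcal C$. Then $\Delta=\delta(Y)$, where $\delta(x)=(1-x)_+$ for the hard rule. For a soft rule, Lagrange duality gives
$$\delta(x)=\arg\min_{v}\{\chi\ell(x+v)+v^2/2\}$$
for some $\chi\ge0$, and $\alpha\mathbb E\ell(Y+\Delta)=\zeta$ if $\chi>0$. In both cases $\delta$ is nonnegative, nonincreasing and 1-Lipschitz. In the soft case, $\delta(x)\in-\chi\,\partial\ell(x+\delta(x))$, which implies $\delta(x)\le\chi\ell(x-1)$.

At the optimum, $F=0$. If $r>0$, then $F$ is differentiable there, and the distance has gradient $-\Delta/\|\Delta\|_2$. The Kuhn–Tucker conditions and Gaussian integration by parts give a $\lambda>0$ with
$$\alpha\mathbb E[\Delta y\mathbf u]=\lambda\mathbf a,\qquad\alpha\mathbb E[-\delta'(Y)]=1-\lambda,\qquad\alpha\mathbb E\Delta^2=r^2.\tag{5}$$
In the affine version, also $\mathbb E[\Delta y]=0$.

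### B. Proof of Theorem 1

By symmetry, assume $\rho\ge0$. We have $r>0$: otherwise $y\,\mathbf a\cdot\mathbf u\ge1$ almost surely, although $0$ lies in the support of $\mathbf u$.

**Symmetrization.** Replacing $\mathbf u$ by $-\mathbf u$ leaves $y\mathbf u$ unchanged. So we may give $\xi$ the symmetrized density $\varphi\omega/Z$, where
$$\omega=1+\mathbf 1\{|\xi|\ge\tau\}\in[1,2],\qquad Z\in[1,2].$$
This is where we use that the margin is one-sided. Let $\mathbb E_0,\mathbb P_0$ refer to the standard Gaussian law, and put $\alpha_0=\alpha/Z$. Then $\alpha\mathbb E[\,\cdot\,]=\alpha_0\mathbb E_0[\omega\,\cdot\,]$.

Put $z=\sigma\xi-\rho g$, so that $\xi=\rho s+\sigma z$. Divide $\mathbf a,r,\Delta$ by $R$, which preserves (5). Writing $\mathbf a\cdot\mathbf u=cs+vz$ and $\gamma=1/R$, we have
$$c^2+v^2+r^2=1,\qquad\Gamma_\alpha(\rho)=c\rho+v\sigma,\qquad\Delta=(\gamma-c|s|-vyz-rG)_+.$$
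Conditions (5) become
$$\alpha\mathbb E[\Delta|s|]=\lambda c,\quad\alpha\mathbb E[\Delta yz]=\lambda v,\quad\alpha\mathbb P(\Delta>0)=1-\lambda,\quad\alpha\mathbb E\Delta^2=r^2.$$
In particular $c>0$. Define
$$\Delta_0=(\gamma-c|s|-rG)_+,\qquad N=\alpha_0\mathbb E_0[\Delta_0|s|].$$

**Two bounds on $N$.** Jensen's inequality in $z$ and $\omega\ge1$ give $N\le\lambda c$ and $\alpha_0\mathbb E_0\Delta_0^2\le r^2$. For every real $X$, integration by parts gives
$$\int_0^\infty s(X-cs)_+\varphi(s)\,ds=\frac1{2c}\int_0^\infty(X-cs)_+^2(1-s^2)\varphi(s)\,ds.$$
Taking $X=\gamma-rG$ yields $N\le r^2/(2c)\le(1-c^2)/(2c)$. Together, the two bounds give
$$\frac N{1+\lambda}\le\frac N{1+N/c}\le\frac{c(1-c^2)}{1+c^2}\le1-c.\tag{6}$$

**The pull toward the target.** Let $T=\alpha\mathbb E[\Delta_0yz]$. Pointwise, $(\Delta_0-\Delta)vyz\ge0$. Using $\omega\ge1$ and integrating by parts in $z$,
$$vT-\lambda v^2\ge\alpha_0\mathbb E_0[(\Delta_0-\Delta)vyz]=\alpha_0v^2\,\mathbb P_0(\Delta>0)\ge\frac{1-\lambda}2v^2.$$
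The last step uses $\omega\le2$. Hence $|v|\le2|T|/(1+\lambda)$.

For $\sigma>0$,
$$\mathbb E_0[z\omega\mid s]=\varphi\Big(\frac{\tau-\rho s}\sigma\Big)-\varphi\Big(\frac{\tau+\rho s}\sigma\Big).$$
Since $\max|\varphi'|=\varphi(1)$, this gives $|T|\le2\varphi(1)\rho N/\sigma$. By (6),
$$|v|\sigma\le4\varphi(1)\rho(1-c),$$
which also holds trivially for $\sigma=0$. Now $4\varphi(1)=4/\sqrt{2\pi e}<31/32$, so
$$|\Gamma_\alpha(\rho)|\le\Big(1-\frac{1-c}{32}\Big)\rho.\tag{7}$$

**The size of a step.** It remains to bound $1-c$ below, and we may assume $c\ge1/2$. All constants in this step are universal.

Put $\vartheta=\sqrt{1-c^2}$ and $B=\gamma+\vartheta(|z|+|G|)$. Then $\Delta\le B$, and $\Delta>0$ forces $|s|\le2B$. Since $\omega/Z\le2$,
$$1=\alpha\mathbb P(\Delta>0)+\alpha\mathbb E[\Delta|s|]/c\le K\alpha(\gamma+\vartheta).$$
Jensen's inequality in $(z,G)$ also gives
$$\vartheta^2\ge r^2\ge\tfrac\alpha2\mathbb E_0(\gamma-|s|)_+^2\ge\alpha\gamma^2\min(\gamma,1)/K.$$
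Thus $\alpha\gamma\le K(\sqrt\alpha\,\vartheta+(\alpha\vartheta)^{2/3})$. Substituting this above shows $(1+\alpha)\vartheta\ge1/K$. As $1-c\ge\vartheta^2/2$, inequality (7) proves the first claim.

By Lemma 2 and compactness, the one-round bound holds w.h.p. up to any fixed additive error, uniformly in the incoming overlap. This gives the second claim for $t\le t_0$, with $t_0$ any constant. Choose $t_0$ so that the geometric term is below $\varepsilon/2$. For larger $t$, apply the same bound to the last $t_0$ rounds. ∎

### C. Proofs of Lemma 3 and Theorem 2

We have $J_*<\infty$. Indeed, take $r=1$, with $\Delta=(1-x-G)_+$ for the hard rule and $\Delta=0$ for a soft rule.

**Step 1: optimal pairs.** Suppose $J_*>0$ and $(r,\Delta)$ is $J_*$-feasible. We claim that
$$r>0,\qquad\langle\Delta^2\rangle=r^2J_*.\tag{8}$$
For the hard rule, $r=0$ is infeasible, and slack in the second constraint would allow a smaller $J$.

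For a soft rule, no pair can satisfy both constraints strictly. Note that $\ell$ strictly decreases wherever it is positive.

- If only the second constraint has slack, increase $\Delta$ slightly on a set of finite positive measure where the loss is positive. Both constraints become strict.
- If $r=0$, then $\Delta=0$. Consider $(\varepsilon,\varepsilon a\mathbf 1\{x\le1\})$ with $0<a<\sqrt{J_*}$. The second constraint is strict, and the loss has derivative $a(\ell(1)-\ell(0))<0$ at $\varepsilon=0$. Again both become strict.

This proves (8).

Now take two optimal pairs with $\Delta_i=\delta_i(x+r_iG)$ and $\delta_i$ continuous. Their midpoint is feasible, so it satisfies (8). Equality in the triangle inequality gives $\Delta_1/r_1=\Delta_2/r_2$. If $r_1\ne r_2$, this function on the half-plane $x>0$ is constant along two different directions. It is then constant, and hence zero by square integrability, contradicting (8). So there is at most one such pair.

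**Step 2: bounds on the solution of (2).** Let $\alpha\to\infty$ along a sequence, with $\rho$ converging to a point of $(-1,1)$.

Put $q=s-\eta$. Let $\mathbf f=(\xi,1)$ in the affine version and $\mathbf f=\xi$ in the homogeneous one. Write $\mathbf a\cdot\mathbf u+b=Cq+\mathbf n\cdot\mathbf f$, and let $\mu=n_1$. Then
$$Y=C|q|+y\,\mathbf n\cdot\mathbf f+rG,\qquad a_1=C\rho+\mu,\qquad R^2=(C+\mu\rho)^2+\mu^2\sigma^2+r^2.\tag{9}$$
Given $\xi$, the density of $q$ is
$$k(q,\xi)=\sigma^{-1}\varphi\big((q+\eta-\rho\xi)/\sigma\big).$$
Both $k$ and $\partial_qk$ are uniformly bounded. For $C>0$,
$$C\,\mathbb E\Psi(C|q|,y,\xi,G)=\sum_{y=\pm1}\int_0^\infty\mathbb E\big[\Psi(x,y,\xi,G)\,k(yx/C,\xi)\big]dx.\tag{10}$$
At the limiting $\rho$, put
$$p=\mathbb Ek(0,\xi),\qquad\pi(d\xi)=k(0,\xi)Q(d\xi)/p,\qquad M=\mathbb E_\pi\mathbf f\mathbf f^\top.$$
The matrix $M$ is invertible, and $(M^{-1})_{11}=1/(\sigma^2W)$.

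Given a $J$-feasible pair and $J'>J$, take $C=2pJ'\alpha$, $\mathbf n=0$ and the correction $\Delta(C|q|,G)$. By (10), this is feasible in (2) for large $\alpha$. Hence
$$\limsup R/\alpha\le2pJ_*.\tag{11}$$
In particular, the optimal $C$ is $O(\alpha)$.

Fix $x_0>0$ with $\ell(x_0)>0$. For $L>0$, the constraints and Markov's inequality give
$$\alpha\mathbb P(Y\le x_0-L)\le r^2/L^2+\zeta/\ell(x_0).\tag{12}$$
Since $Q$ has at least two support points, there is $c\in(0,1)$ such that, for every $\mathbf n$, the event $\{|\xi|\le1/c,\ |\mathbf n\cdot\mathbf f|\ge c\|\mathbf n\|\}$ has probability at least $c$. Put $S=x_0+\|\mathbf n\|+r$, and intersect this event with
$$G\le-1,\qquad y\,\mathbf n\cdot\mathbf f\le0,\qquad|q|\le\min\{1,cS/(2C_+)\},$$
reading $S/0$ as $\infty$. The intersection has probability at least $\min(1,S/C_+)/K$. On it, $Y\le x_0-cS/2$.

By (12), $\alpha\min(1,S/C_+)\le K$, so $C\ge\alpha S/K$ for large $\alpha$. Together with $C=O(\alpha)$, this shows that $\mathbf n$ and $r$ are bounded and $C\asymp\alpha$.

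**Step 3: the first-order limit.** Along a subsequence, $\mathbf n$ and $r$ converge and $C/\alpha\to2pJ$. By (11), $0<J\le J_*$. All limits below follow from (10) by dominated convergence. The dominating function is a polynomial in $x,|\xi|,|G|$ times $\Lambda(x-K(1+|\xi|+|G|))$.

Write $\delta_\alpha$ for the correction function of Appendix A. For a soft rule, $\chi$ is bounded. Otherwise $\ell(x+\delta_\alpha(x))\to0$ locally uniformly along a subsequence, which forces $\zeta=\alpha\mathbb E\ell(Y+\Delta)\to0$. So, along a further subsequence, $\delta_\alpha\to\delta$ locally uniformly, with $\delta_\alpha\le K\Lambda$.

Let $X=\pm(\lim\mathbf n)\cdot\mathbf f$, with a uniform sign and $\xi\sim\pi$. Put $\Delta_X=\delta(x+X+rG)$. The constraints of (2) converge to
$$\mathbb E_X\langle\ell(x+X+rG+\Delta_X)\rangle\le\zeta J,\qquad\mathbb E_X\langle\Delta_X^2\rangle\le r^2J.$$
Since $\mathbb EX=0$, Jensen's inequality makes $(r,\mathbb E_X\Delta_X)$ $J$-feasible. Therefore $J=J_*>0$.

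By (8), $r>0$ and Jensen's inequality for the square is an equality. As $X$ is symmetric, $\delta(\cdot+X)=\delta(\cdot-X)$ almost surely. But $\delta$ is monotone, nonzero and vanishes at $+\infty$, so it has no nonzero period. Hence $X=0$, which means $\mathbf n\to0$.

This proves existence in Lemma 3. By Step 1, the limits hold along the whole sequence.

**Step 4: the index.** Since $\delta$ is nonnegative and 1-Lipschitz, $\delta(a+x)\ge(\delta(a)-x)_+$ for $x\ge0$. Thus
$$\delta(a)^2\le2\int_a^\infty\delta.$$
Put $a=x+rG$ and integrate to obtain $\langle\Delta^2\rangle\le2\langle x\Delta\rangle$.

Equality holds exactly when $\delta(a+x)=(\delta(a)-x)_+$ for all $a$ and all $x\ge0$, that is, when $\delta=(x_1-\cdot)_+$ for some $x_1$. The hard rule has this form. For a soft rule it would imply $x_1-x\in-\chi\,\partial\ell(x_1)$ for all $x<x_1$, which is impossible because $\partial\ell(x_1)$ is bounded. This completes Lemma 3.

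**Step 5: the second-order limit.** Let $h_\alpha(x)=\mathbb E\delta_\alpha(x+r_\alpha G)$, with limit $h$. Since $h_\alpha'(x)=\mathbb E[G\delta_\alpha(x+r_\alpha G)]/r_\alpha$, the derivatives also converge locally uniformly. Both $h_\alpha$ and $h_\alpha'$ are $O(\Lambda)$. By (10) and (8),
$$C^2\mathbb E[\Delta|q|]\to H:=2p\int_0^\infty xh(x)\,dx=p\beta r^2J_*.$$
The first condition in (5), with $\eta\,\mathbb E[\Delta y]=0$, gives
$$\alpha\mathbb E[\Delta|q|]=\lambda(C+\mu\rho),\qquad\alpha\mathbb E[\Delta y\xi]=\lambda(C\rho+\mu).$$
Hence $\lambda\to0$. Writing $\mathbf e_1$ for the first coordinate vector, we also get
$$C^2\mathbb E[\Delta y\mathbf f]\to\rho H\mathbf e_1.\tag{13}$$
The second condition in (5) now gives $J_*=-\int_0^\infty h'=h(0)$.

We compute the left side of (13) a second way. By (10), it equals $\mathbf t_\alpha+B_\alpha C\mathbf n$, where
$$\mathbf t_\alpha=\int_0^\infty\mathbb E\Big[\mathbf f\,h_\alpha(x+\mathbf n\cdot\mathbf f)\,C\big(k(x/C,\xi)-k(-x/C,\xi)\big)\Big]dx,$$
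$$B_\alpha=\int_0^\infty\mathbb E\Big[\mathbf f\mathbf f^\top k(-x/C,\xi)\int_{-1}^1h_\alpha'(x+\theta\,\mathbf n\cdot\mathbf f)\,d\theta\Big]dx.$$
We have $\partial_qk(0,\xi)=k(0,\xi)\,\mathbf j\cdot\mathbf f/\sigma^2$, with $\mathbf j=(\rho,-\eta)$ in the affine version and $\mathbf j=\rho$ in the homogeneous one. Therefore
$$\mathbf t_\alpha\to HM\mathbf j/\sigma^2,\qquad B_\alpha\to-2pJ_*M.$$
The limit of $B_\alpha$ is invertible. Comparing with (13) shows that $C\mathbf n$ converges, and its first coordinate satisfies
$$C\mu\to\frac{\beta r^2\rho}{2\sigma^2}\Big(1-\frac1W\Big).$$
Finally, (9) gives
$$C^2\big(\Gamma_\alpha(\rho)-\rho\big)=\sigma^2C\mu-\rho r^2/2+o(1).$$
Since $C/\alpha\to2pJ_*$, we obtain (4). The convergent sequence of overlaps was arbitrary and $D$ is continuous, so the convergence is uniform on compact sets. ∎

### D. Proof of Theorem 3

We use the following consequence of Theorem 2. Let $I\subset(-1,1)$ be a compact interval containing $\rho_0$, with $\bar\rho$ in its interior. If $D$ has the sign of $\bar\rho-\rho$ on $I$, then the iteration ends at $\bar\rho$. Indeed, all steps on $I$ are $O(\alpha^{-2})$. Outside any fixed neighborhood of $\bar\rho$, they point toward $\bar\rho$ and have size at least $\alpha^{-2}/K$ for large $\alpha$.

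For the hard rule, $D$ always has the sign of $-\rho$. This proves the last assertion of (b).

**Part (a).** Given $s=0$, the variable $\xi/\sigma$ is standard normal conditioned to avoid $(0,u)$, where $u=\tau/\sigma$. Integration by parts gives $W=1+\psi(u)$. So $D$ has the sign of
$$\rho\big((\beta-1)\psi(u)-1\big).$$
The function $\psi$ vanishes at $0$ and at $\infty$, and $(\log\psi)'=(1-u^2+\psi)/u$. At a critical point, this numerator has derivative $-2u<0$. So $\psi$ has exactly one critical point, its maximum.

Therefore $(\beta-1)\psi-1$ is negative everywhere when $\beta<\beta^*$. When $\beta>\beta^*$, it is positive exactly on $(u_-,u_+)$. Since $u$ increases with $|\rho|$, each case of (a) follows from the observation above.

**Part (b).** We first show that
$$\sup_{|\rho|\le1}|\Gamma_\alpha(\rho)-\rho|\to0.\tag{14}$$
As in (12), $\alpha\mathbb P(Y<-r)\le1+\zeta/\ell(0)$. Take any sequence with $\alpha\to\infty$ and $\rho$ convergent. Normalize $(\mathbf a,b,r)$ to unit length and pass to a limit. By Fatou's lemma, the limit satisfies $\mathbb P(Y<-r)=0$. Hence $r=0$ and $y(\mathbf a\cdot\mathbf u+b)\ge0$ almost surely.

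Both labels occur, so $\mathbf a\ne0$. The support of $\mathbf u$ contains $\{|\xi|\ge\tau\}$. Considering points far from the origin then shows that $\mathbf a$ is a positive multiple of $(\rho,\sigma)$. This proves (14).

Next, $W$ is the variance of a standard normal conditioned to avoid the interval
$$\big(-\rho\eta/\sigma,\ (\tau-\rho\eta)/\sigma\big).$$
As $\rho\uparrow1$, there are four cases.

- If $\eta\notin[0,\tau]$, the interval escapes to infinity, and $W\to1$.
- If $\eta\in\{0,\tau\}$, the law tends to a half-normal, and $W\to1-2/\pi$.
- If $0<\eta<\tau$ and $\eta\ne\tau/2$, the farther tail has relative mass $e^{-\Omega(\sigma^{-2})}$ and lies at distance $O(1/\sigma)$. The nearer tail has vanishing variance, so $W\to0$.
- If $\eta=\tau/2$, the squared endpoints differ by $\tau^2/(1+\rho)$, which is bounded. Both tails keep a positive share of the mass while moving apart, so $W\to\infty$.

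By (4) and Lemma 3, $D$ is positive on some interval $(\rho_1,1)$ when the rule is soft and $\eta=\tau/2$. In all other cases it is negative on such an interval. Let $\rho_0\in(\rho_1,1)$, let $\varepsilon$ be small, and take $\alpha$ large.

In the positive case, the iterates rise to $1-\varepsilon$ and increase whenever they lie in $[\rho_0,1-\varepsilon]$. By (14), they never again fall below $1-2\varepsilon$. So the iteration ends at $1$.

In the negative case, every step from $[\rho_0-\varepsilon,\rho_0]$ is downward, and by (14) no step can jump over this interval. Hence $\rho_t\le\rho_0<1$ for all $t$. ∎
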